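# Retroactive Data Splitting for Differentially Private Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-data private conformal methods calibrate a model on the records that trained it, and pay for this reuse with a lowered miscoverage level or with extra assumptions. We ask how many of those records the learner actually used. A *retroactive split* is a subset of the training records, selected after training, that is exactly i.i.d. given the released model under every data distribution. Every $\varepsilon$-differentially private learner admits one with at least $m$ records with probability $e^{-\varepsilon m}$, and this probability is optimal. The exponential mechanism leaves far more. For smooth losses we determine the sharp fraction of the sample that can be recovered. It equals one minus a ratio of two error exponents, and is $1-O(\varepsilon)$. We also give an explicit rule that needs no smoothness. It yields prediction sets with finite-sample coverage conditional on the full-data model, no $e^{-\varepsilon}$ correction, and total privacy budget $2\varepsilon$.

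## 1 Introduction

Conformal prediction (CP) turns a fitted model into prediction sets with finite-sample coverage (Vovk et al., 2005). Its split version needs records that the model has not seen. This requirement is awkward under differential privacy (DP). Once a model has been trained on all records and released, no calibration sample remains, and retraining consumes more privacy budget.

Angelopoulos et al. (2022) privatize the calibration step of split CP. Wu et al. (2026) dispense with the split. Their differential CP calibrates an $(\varepsilon,\delta)$-DP model on its training data at level $e^{-\varepsilon}(\alpha-\delta)$, and their fully private procedure, DPCP, has coverage $1-\alpha$ under two further assumptions. Cho and Awan (2026) show that the privacy guarantee alone leaves an unavoidable coverage gap, and close it asymptotically under regularity conditions.

For one conditional result, Wu et al. adopt a "released-model approximation", under which the scores are i.i.d. given the model. We ask: *on how large a part of the training sample can this approximation be made exactly true, without changing the learner or knowing the distribution?*

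To our knowledge this question is new, although it has close relatives.

Data fission and thinning create independent folds within parametric families (Rasines and Young, 2023; Leiner et al., 2021; Dharamshi et al., 2023). In the distribution-free case, the construction of Dharamshi et al. is ordinary sample splitting, carried out before training. Sample compression identifies records that a deterministic learner did not need (Littlestone and Warmuth, 1986), but these records are constrained by the output and are not fresh. Jung et al. (2020) show that the conditional law of a record given a private output is close to the population law, rather than equal to it. The nearest exact result is the privacy blanket of Balle et al. (2019), which expresses a *local* randomizer as a mixture that sometimes ignores its input. Central mechanisms have no such product structure.

Our contributions are as follows.

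- We find the sharp fraction of records that can be recovered from the exponential mechanism with a smooth loss (Theorem 6). For example, one Bayesian posterior draw for a fair coin leaves asymptotically half of the tosses exactly unused.
- We give an explicit rule for any bounded loss and any prior. The resulting prediction set is valid under every distribution and has the same privacy budget as DPCP with a balanced allocation (Theorems 3–5).
- We determine the exact worst case over all $\varepsilon$-DP learners, and the order of the worst case for the Gaussian empirical risk minimizer of Wu et al. (Theorems 8 and 9).

Section 2 fixes notation and Section 3 describes the method. Section 4 states its guarantees, Section 5 evaluates them in examples, and Section 6 discusses limitations. Results for other learners, and all proofs, are in the appendices.

## 2 Preliminaries

### 2.1 Split Conformal Prediction

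Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d. from $P$ on a standard Borel space. Write $D=(Z_1,\dots,Z_n)$, $D_s=(Z_i)_{i\in s}$ and $Pf=\int f\,dP$. A model $\hat\theta$, a score $R$ and a threshold $\hat q$ define the set
$$C(x)=\{y:R((x,y),\hat\theta)\le\hat q\}.$$

A *calibrator* $\mathcal K$ is a randomized map from finite multisets of scores to thresholds. It is *valid* if $\Pr(R_{m+1}\le\mathcal K(R_1,\dots,R_m))\ge1-\alpha$ for all $m\ge0$ and all i.i.d. scores. The ordinary conformal quantile is valid. It is the $\lceil(1-\alpha)(m+1)\rceil$-th smallest score, or $\infty$ if that rank exceeds $m$.

### 2.2 Differential Privacy

Datasets are adjacent if they differ by adding one record. A learner $\mathcal A$ has a jointly measurable output density $p(\theta\mid D)$. It is $\varepsilon$-DP if $p(\theta\mid D)\le e^\varepsilon p(\theta\mid D')$ for all $\theta$ and all adjacent $D,D'$.

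For a prior $\pi$ on $\Theta$ and a loss $\ell\in[0,1]$, the exponential mechanism (McSherry and Talwar, 2007) draws from
$$\mathcal A(D)(d\theta)\ \propto\ \exp\Big\{-\varepsilon\sum_i\ell(\theta,Z_i)\Big\}\,\pi(d\theta).\tag{1}$$
It is $\varepsilon$-DP, and includes posterior sampling with a bounded log-likelihood (Wang et al., 2015).

Valid $\varepsilon$-DP calibrators exist. The following variant of Angelopoulos et al. (2022) does not require $m$ to be public. Fix a grid $e_1<\dots<e_M=\infty$ and $0<\alpha_0<\alpha$, and put
$$t=\tfrac2\varepsilon\log\tfrac M{\alpha_0},\qquad c_j=\#\{i:R_i>e_j\}+1-(\alpha-\alpha_0)(m+1)\quad(0<j<M),$$
with $c_0=\infty$ and $c_M=-\infty$. Output $e_j$ with probability proportional to $e^{-\varepsilon w_j/2}$, where $w_j=\max\{0,c_j+t,-c_{j-1}-t\}$. These penalties have sensitivity at most one, and one of them is zero. With probability at least $1-\alpha_0$ the selected penalty is therefore below $t$. In that case $e_j$ is at least the ordinary quantile at level $\alpha-\alpha_0$, which gives validity.

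## 3 Retroactive Split Conformal Prediction

### 3.1 Problem Setup

The model $\hat\theta\sim\mathcal A(D)$ has already been trained. The curator may inspect $\hat\theta$ and $D$, and knows $\mathcal A$ but not $P$.

**Definition 1.** A randomized rule that selects $S\subseteq[n]$ from $(\hat\theta,D)$ is a *retroactive split* if, for every $P$, the conditional law of $D_S$ given $(\hat\theta,S,D_{S^c})$ is $P^{\otimes|S|}$.

The empty set always qualifies, and the aim is to make $S$ large. All our constructions use the following criterion.

**Lemma 2.** Suppose that $g_s(\theta\mid D)\ge0$ depends on $D$ only through $D_{s^c}$, and that $\sum_sg_s\le p$ everywhere. Select $S=s$ with probability $g_s(\hat\theta\mid D)/p(\hat\theta\mid D)$, and give the remaining probability to $\emptyset$. Then $S$ is a retroactive split.

Sums of this form are called conical juntas in complexity theory (Göös et al., 2016). The rule does read $D_S$, but its dependence on $D_S$ cancels that of the learner.

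### 3.2 Splitting the Exponential Mechanism

Fix $0<\gamma<e^{-\varepsilon}$, and let $b(s)=\gamma^{|s|}(1-\gamma)^{n-|s|}$. For a given $\theta$, define the following functions of a competing model $\theta'$:
$$\Delta_i=\ell(\theta',Z_i)-\ell(\theta,Z_i),\qquad r_i=e^{\varepsilon\Delta_i},\qquad T=\prod_{i=1}^nr_i,\qquad T_s=\prod_{i\notin s}\frac{r_i-\gamma}{1-\gamma}.$$
Expanding $\prod_i\{\gamma+(r_i-\gamma)\}$ gives $\sum_sb(s)T_s=T$. Thus $T_s$ estimates the likelihood ratio $T$ without bias and without using $D_s$. The same expansion underlies Firefly Monte Carlo (Maclaurin and Adams, 2014).

The remaining obstacle is the normalizing constant in (1), which depends on every record. Let
$$F(T)=\Big(\int T^{-1}d\pi\Big)^{-1}.$$
The density of (1) with respect to $\pi$ is exactly $p=F(T)$. The harmonic mean $F$ is concave, so
$$\sum_sb(s)F(T_s)\le p.\tag{2}$$

Algorithm 1 samples from this decomposition. Write $W_s=T_s/T$, let $\langle\cdot\rangle$ denote the average over $\theta'\sim\mathcal A(D)$, and set
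$$\kappa=\frac{\gamma(1-e^{-\varepsilon})^2}{e^{-\varepsilon}-\gamma},\qquad\eta=\frac{\kappa}{\kappa+e^\varepsilon-1}.$$

> **Algorithm 1: Retroactive split**
>
> *Input:* $D$, the model $\theta=\hat\theta$ drawn from (1), and $\gamma$.
>
> 1. Draw a second model $\theta'\sim\mathcal A(D)$.
> 2. Put each $i$ in $s$ independently with probability $\gamma/r_i(\theta')$.
> 3. With probability $(1-\eta)/\{\langle W_s\rangle\langle W_s^{-1}\rangle\}$, accept and return $S=s$. Otherwise reject and return $S=\emptyset$.

The quantity in step 3 is at most one by the Cauchy–Schwarz inequality. The factor $1-\eta$ is needed only for privacy.

### 3.3 The Private Prediction Set

> **Algorithm 2: Retroactive split CP**
>
> *Input:* $D$, a public constant $\gamma$, and a calibrator $\mathcal K$.
>
> 1. Draw $\hat\theta$ from (1) and release it.
> 2. Run Algorithm 1, keeping $\theta'$ and $S$ secret.
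> 3. If it accepts, release $\hat q=\mathcal K(\{R(Z_i,\hat\theta)\}_{i\in S})$. Otherwise release $\hat q=\infty$.

Step 1 is the training step of DPCP with learner (1). Steps 2 and 3 need not have been planned when the model was released.

## 4 Theoretical Guarantees

### 4.1 Privacy Guarantee

Both $S$ and the decision to reject depend on the data, so privacy does not follow from the composition theorem. Nevertheless, the selection costs nothing beyond the two usual budgets.

**Theorem 3.** If $\mathcal K$ is $\varepsilon$-DP, then the output $(\hat\theta,\hat q)$ of Algorithm 2 is $2\varepsilon$-DP.

### 4.2 Coverage Guarantees

**Theorem 4.**

1. Algorithm 1 is a retroactive split. If $\mathcal K$ is valid, then for every $P$ and $n$, Algorithm 2 satisfies
$$\Pr\{Y_{n+1}\in C(X_{n+1})\mid\hat\theta\}\ge1-\alpha\quad\text{a.s.}$$
2. Apply the ordinary conformal quantile to any retroactive split, and suppose the score distribution given $\hat\theta$ is continuous. Given $(\hat\theta,S)$ with $|S|=m$ and $k=\lceil(1-\alpha)(m+1)\rceil\le m$, the coverage of the realized set has law $\mathrm{Beta}(k,m+1-k)$.

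This is compatible with the lower bound of Cho and Awan, because Algorithm 1 uses the learner's likelihood and not only its privacy parameter.

### 4.3 Efficiency Analysis

The size of the proposal in Algorithm 1 stochastically dominates $\mathrm{Bin}(n,\gamma e^{-\varepsilon})$. The next theorem bounds the probability that it is accepted.

**Theorem 5.** For every $D$, with $\theta,\theta'$ drawn independently from (1),
$$\Pr(\text{accept}\mid D)\ \ge\ \frac{1-\eta}{\mathbb E\exp(\kappa\sum_i\Delta_i^2)}\ \ge\ (1-\eta)e^{-n\kappa}.$$
Suppose further that $\Theta\subseteq\mathbb R^d$ is convex, that $\ell(\cdot,z)$ is convex and $G$-Lipschitz, and that $\pi$ has density proportional to $e^{-n\varepsilon\Omega}$ with $\Omega$ being $\lambda$-strongly convex. If $4\kappa G^2<\varepsilon\lambda$, then
$$\Pr(\text{accept}\mid D)\ge(1-\eta)\Big(1-\frac{4\kappa G^2}{\varepsilon\lambda}\Big)^{d/2}.$$

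For privacy purposes, the $n$ in this prior is a public tuning constant.

When $\varepsilon\le1$ and $\gamma\le e^{-\varepsilon}/2$, we have $\kappa=O(\gamma\varepsilon^2)$ and $\eta=O(\gamma\varepsilon)$. The first bound then recovers order $\min(n,\varepsilon^{-2})$ records for any model class. The second covers the sampling version of regularized empirical risk minimization (ERM). It recovers order $\gamma n$ records, with rejection probability $O\{\gamma\varepsilon(1+dG^2/\lambda)\}$.

We now determine the largest fraction that any rule can recover.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The prior has a continuous positive density that does not depend on $n$. The derivatives of $\ell(\cdot,z)$ up to order three are bounded uniformly in $(\theta,z)$.

Call $P$ *regular* if $\theta\mapsto P\ell(\theta,\cdot)$ has a unique minimizer $\theta_P$, which is interior and has a positive definite Hessian $H_P$. The loss need not be convex. Put $a_\theta=\varepsilon\{\ell(\theta,\cdot)-\ell(\theta_P,\cdot)\}$ and
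$$\gamma^*(P)=1-\sup_{\theta\in\Theta}\ \sup_{Q:\ 0<\mathrm{KL}(P\|Q)<\infty}\ \frac{-\log Qe^{a_\theta}}{\mathrm{KL}(P\|Q)}.\tag{3}$$

**Theorem 6.** Fix $\varepsilon>0$ and $\gamma\in(0,1)$. Under Assumption 1, the following hold for the mechanism (1) as $n\to\infty$.

1. There is one sequence of retroactive splits such that $|S|/n\to\gamma$ in probability under every regular $P$ with $\gamma<\gamma^*(P)$.
2. If $P$ is regular and $\gamma>\gamma^*(P)$, then every sequence of retroactive splits satisfies $\Pr_P(|S|\ge\gamma n)\to0$.

Regularity affects only the size of $S$. Its freshness is exact for every $n$ and every distribution. By Theorem 4, the ordinary quantile applied to the split in part 1 has coverage $1-\alpha+O_P(n^{-1/2})$ for continuous scores, at any fixed $\varepsilon$.

The ratio in (3) compares two exponents. Under $Q$, the mechanism lands near $\theta_P$ with probability at most about $(Qe^{a_\theta})^n$. A procedure that uses only $k$ records, and usually lands there under $P$, must do so under $Q$ with probability at least about $e^{-k\,\mathrm{KL}(P\|Q)}$. This forces $k\ge(1-\gamma^*)n$ to first order. Part 1 shows that there is no other obstruction.

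**Proposition 7.** Under Assumption 1, let $P$ be regular and define
$$B_P=\sup_{\theta\ne\theta_P}\frac{Pa_\theta^2}{\varepsilon\,Pa_\theta},\qquad v_P=\max_{u\ne0}\frac{P\{u^\top\nabla\ell(\theta_P,\cdot)\}^2}{u^\top H_Pu}.$$
These constants are finite and do not depend on $\varepsilon$, and
$$\frac{e^{-\varepsilon}}{1+\varepsilon B_P}\ \le\ \gamma^*(P)\ \le\ \frac1{1+\varepsilon v_P}.$$

A positive fraction of the sample is therefore always recoverable. If $v_P>0$, the fraction that the mechanism uses is of order $\varepsilon$ as $\varepsilon\to0$.

## 5 Numerical Study

The values below are evaluations of the formulas, not simulations.

**A fair coin.** Let $\Theta=[0.01,0.99]$ and let $\varepsilon\ell$ be the Bernoulli negative log-likelihood, so that (1) is the Bayesian posterior. For $P=\mathrm{Ber}(1/2)$ and $Q=\mathrm{Ber}(q)$, put $x=2\sqrt{q(1-q)}=e^{-\mathrm{KL}(P\|Q)}$. Then
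$$Qe^{a_\theta}=\frac q{2\theta}+\frac{1-q}{2(1-\theta)}\ge\frac{1+x}2\ge\sqrt x,$$
so $\gamma^*\ge1/2$. Since $\varepsilon v_P=1$, Proposition 7 gives $\gamma^*=1/2$.

**A biased coin.** For $P=\mathrm{Ber}(0.1)$ we again have $\varepsilon v_P=1$, so a Gaussian approximation would again suggest one half. However, $Q=\mathrm{Ber}(1/2)$ and $\theta=1/4$ give $Qe^{a_\theta}=0.8$ and $\mathrm{KL}(P\|Q)\approx0.368$. Hence $\gamma^*<0.40$, and the answer is not determined by local asymptotics.

**Strong privacy.** Wu et al. use $n=2000$ and a training budget of $0.05$ in their synthetic study. At these values, the rule for arbitrary private learners (Theorem 8) recovers about 19.5 records on average. In the convex case of Theorem 5, with $d=2$, $G^2=\lambda$ and $\gamma=0.2$, Algorithm 1 proposes at least 380 records on average and accepts with probability above $0.93$.

## 6 Discussion

A private learner trained on the full sample leaves some records exactly unused, and the curator can find them afterwards. The exponential mechanism is known to be statistically inefficient (Wang et al., 2015; Awan et al., 2019). Theorem 6 measures how much of the sample can be reclaimed from it. The reclaimed records support any holdout analysis, including testing and risk estimation.

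The results have several limitations. Algorithm 1 needs two posterior integrals, which are finite sums for a finite model class but may be costly otherwise. Algorithm 2 returns the trivial set when it rejects. The rule attaining $\gamma^*$ involves a nonexplicit constant, and we have not shown that calibration based on it is private. Learners that add little noise leave few records (Theorem 9), and we do not treat DP-SGD. Finally, we take the full-data model as given and do not claim that it is preferable to a split planned in advance.

## Appendix A: Theoretical Guarantees for Other Learners

### A.1 Theorems

**Theorem 8.** Every $\varepsilon$-DP learner has a retroactive split with $\Pr(|S|\ge m\mid D)=e^{-\varepsilon m}$ for all $D$ and all $m\le n$. Conversely, for any $1\le m\le n$ and $t>0$, there are an $\varepsilon$-DP learner and a distribution $P$ for which every retroactive split has $\Pr_P(|S|\ge m)\le e^{-\varepsilon m}+t$.

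Next consider the learner in the efficiency analysis of Wu et al. The loss is convex and $G$-Lipschitz on $\mathbb R^d$, and $\Omega$ is $\lambda$-strongly convex. The learner adds $N(0,\sigma^2I_d)$ noise to the minimizer $\vartheta$ of $n^{-1}\sum_i\ell(\cdot,Z_i)+\Omega$. Put $\tau=2G/(\lambda n)$ and $\mu=\tau/\sigma$. Their choice of noise gives $\mu^{-2}=2\log(1.25/\delta)/\varepsilon^2$.

**Theorem 9.** If $1\le m\le n/2$ and $\mu\sqrt m<1$, this learner has a retroactive split with $\Pr(|S|=m\mid D)=(1-\mu\sqrt m)^d$. For some such loss, regularizer and $P$, every retroactive split has $\mathbb E|S|\le4/\mu^2$.

### A.2 Proofs

We use the following fact twice. If $\xi\in\mathbb R^d$ satisfies $\mathbb Ee^{u^\top\xi}\le e^{v\|u\|^2/2}$ for all $u$, then averaging over $u\sim N(0,tI)$ gives
$$\mathbb Ee^{t\|\xi\|^2/2}\le(1-tv)^{-d/2}\qquad(0\le tv<1).\tag{4}$$

**Proof of Lemma 2.** For $s\ne\emptyset$, the law of $(\hat\theta,D)$ on $\{S=s\}$ has density $g_s$ with respect to the product of the base measure and $P^{\otimes n}$. This density does not involve $D_s$. ∎

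**Proof of Theorem 8.** For $K=s^c$, set
$$g_s=e^{-\varepsilon|s|}\binom n{|s|}^{-1}\Big\{p(\theta\mid D_K)-\frac{e^{-\varepsilon}}{|K|}\sum_{i\in K}p(\theta\mid D_{K\setminus i})\Big\},$$
omitting the second term if $K=\emptyset$. Privacy gives $g_s\ge0$. The sum over $|s|\ge m$ telescopes to $e^{-\varepsilon m}$ times the average of $p(\theta\mid D_K)$ over $|K|=n-m$. For $m=0$ this is $p(\theta\mid D)$, so Lemma 2 applies. Integrating in $\theta$ gives the stated law.

The converse uses polynomial secret sharing (Shamir, 1979). Let $k=n-m$, and let $q>2^n$ be prime. Records lie in $\mathbb F_q^2$, and $P$ is uniform. Let $\pi$ be uniform on the functions $\theta:\mathbb F_q\to\mathbb F_q$, and let $\mathcal C$ be the space of polynomials of degree less than $k$. Define
$$A(\theta,D)=\max_{c\in\mathcal C}\#\{i:Y_i=(\theta+c)(X_i)\},\qquad p(\theta\mid D)=\frac{\pi(\theta)\,e^{-\varepsilon(A(\theta,D)-k)_+}}{N(D)}.$$
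Adding a record raises $A$ by zero or one, so this learner is $\varepsilon$-DP. For $n$ records, the normalizer satisfies $N(D)\ge e^{-\varepsilon m}$. If the $X_i$ are distinct, a union bound over subsets of size $k+1$ gives $N(D)\ge1-2^n/q$.

Let $\Gamma(\theta,s\mid D)$ be the joint mass function of $(\hat\theta,S)$ for a retroactive split. If $Q$ has full support, Definition 1 implies, for every value $z_s$ of $D_s$,
$$\Pr\nolimits_Q(\hat\theta=\theta,S=s)=\mathbb E_{D_{s^c}\sim Q}\,\Gamma(\theta,s\mid z_s,D_{s^c}).$$
Both sides are continuous in $Q$, so the identity holds for all $Q$.

Take $Q=Q_{\theta+c}$, the uniform law on the graph of $\theta+c$. Average over uniform $c\in\mathcal C$ and over $z_s\sim P^{\otimes|s|}$. The values of $c$ at up to $k$ distinct points are independent and uniform. Hence, for $|s|\ge m$,
$$\mathbb E_c\Pr\nolimits_{Q_{\theta+c}}(\hat\theta=\theta,S=s)\ge\Pr\nolimits_P(\hat\theta=\theta,\ S=s,\ X_1,\dots,X_n\text{ distinct}).$$
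Under $Q_{\theta+c}$ we have $A(\theta,D)=n$, so the two bounds on $N(D)$ give
$$\Pr\nolimits_{Q_{\theta+c}}(\hat\theta=\theta)\le\pi(\theta)\Big\{\frac{e^{-\varepsilon m}}{1-2^n/q}+\frac{n^2}q\Big\}.$$
Summing over $s$ and $\theta$ yields $\Pr_P(|S|\ge m)\le e^{-\varepsilon m}/(1-2^n/q)+2n^2/q$. Take $q$ large. ∎

**Proof of Theorem 9.** Choose subgradients $u_i$ of the losses at $\vartheta$ whose mean satisfies $-\bar u\in\partial\Omega(\vartheta)$. For $|s|=m$, let $\vartheta_s$ minimize the average loss on $D_{s^c}$ plus $\Omega$, and put $\xi_s=G^{-1}\sum_{i\in s}(u_i-\bar u)$. This objective has the subgradient $-G\xi_s/(n-m)$ at $\vartheta$. Strong convexity therefore gives $\|\vartheta_s-\vartheta\|\le\tau\|\xi_s\|$.

Let $\beta=\mu\sqrt m$, and let $f_s$ be the density of $N(\vartheta_s,(1-\beta)\sigma^2I)$. Completing the square gives
$$\sup_\theta f_s(\theta)/p(\theta\mid D)\le(1-\beta)^{-d/2}\exp\{\mu^2\|\xi_s\|^2/(2\beta)\}.$$
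For uniform $s$, Hoeffding's (1963) moment generating function bound for sampling without replacement gives $\mathbb Ee^{u^\top\xi_s}\le e^{m\|u\|^2/2}$. By (4), the average of $f_s$ is at most $(1-\beta)^{-d}p$. Apply Lemma 2 with $g_s=(1-\beta)^d\binom nm^{-1}f_s$.

For the converse, let the $Z_i$ be uniform signs, $\ell(\theta,z)=-Gz\theta_1$ and $\Omega=\lambda\|\theta\|^2/2$. Then $\zeta=2\hat\theta_1/\tau-\sum_iZ_i$ has variance $4/\mu^2$. Given $(\hat\theta,S,D_{S^c})$, its variance is $|S|$. Hence $\mathbb E|S|\le4/\mu^2$. ∎

## Appendix B: Proofs for Section 4

Write $\mathbb E_b$ for expectation over $s\sim b$. We begin with two identities.

First, let $r=e^{\varepsilon\Delta}$ with $|\Delta|\le1$, and let $\gamma<e^{-\varepsilon}$. Let $\rho$ equal $1$ with probability $\gamma$ and $(r-\gamma)/(1-\gamma)$ otherwise. Then $\mathbb E\rho=r$, and
$$\mathbb E\frac r\rho=1+\frac{\gamma(r-1)^2}{r-\gamma}=1+\frac{4\gamma\sinh^2(\varepsilon\Delta/2)}{1-\gamma/r}\le1+\kappa\Delta^2.\tag{5}$$

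Second, let $U$ be positive and bounded away from zero and infinity, and let $v$ be bounded with $\int v\,d\pi=1$. Then
$$\min_{t\in\mathbb R}\int(v-t/U)^2U\,d\pi=\int v^2U\,d\pi-F(U).\tag{6}$$
Thus $F(U)=\min_v\int v^2U\,d\pi$, attained at $v=F(U)/U>0$. In particular, $F$ is concave, increasing and homogeneous of degree one. These statements hold for any finite measure in place of $\pi$.

**Proof of Theorem 4.** Given $\theta'$, step 2 proposes $s$ with probability $b(s)W_s(\theta')$. The law of $\theta'$ is $F(T)T^{-1}d\pi$, so $\langle W_s^{-1}\rangle=p/F(T_s)$. Therefore
$$\Pr(\text{propose and accept }s\mid\hat\theta=\theta,D)=\frac{(1-\eta)b(s)}{\langle W_s^{-1}\rangle}=\frac{(1-\eta)b(s)F(T_s)}p.\tag{7}$$
Since $F(T_s)$ does not involve $D_s$, Lemma 2 applies.

For any retroactive split, the selected scores and the test score are i.i.d. given $(\hat\theta,S)$. Validity of $\mathcal K$ gives part 1, because setting $\hat q=\infty$ on rejection can only increase coverage. Part 2 is the law of a uniform order statistic. ∎

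**Proof of Theorem 3.** Fix $\theta$, and let $D^+$ add a record $z$ with likelihood ratio $r=r(\theta')$. Then $r\in[r_-,r_+]$, where $r_-=e^{-\varepsilon\ell(\theta,z)}\ge e^{-\varepsilon}$ and $r_+=e^\varepsilon r_-\le e^\varepsilon$. We compare the accepting and rejecting parts of the output law separately.

*Step 1: Acceptance.* Fix a measurable set $E$ of thresholds, and let $k(D_s)$ be the probability that $\mathcal K$ lands in $E$. By (7), the density at $\theta$ of accepting with $\hat q\in E$ is $(1-\eta)\mathbb E_b[F(T_s)k(D_s)]$ under $D$. Under $D^+$ it is
$$(1-\eta)\,\mathbb E_b\big[\gamma F(T_s)\,k(D_s\cup z)+F\big((r-\gamma)T_s\big)\,k(D_s)\big].$$
The ratio of the second to the first lies between $\gamma e^{-\varepsilon}+e^{-\varepsilon}-\gamma\ge e^{-2\varepsilon}$ and $\gamma e^\varepsilon+e^\varepsilon-\gamma\le e^{2\varepsilon}$.

*Step 2: Stability of the Jensen gap.* Let $J(\pi)=F(T)-\mathbb E_bF(T_s)$. By (6),
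$$J(\pi)=\min_{v:\,\int v\,d\pi=1}\ \mathbb E_b\min_t\int(v-t/T_s)^2T_s\,d\pi.$$
For $d\pi_r=d\pi/r$, the same functional is $J(\pi_r)=F(rT)-\mathbb E_bF(rT_s)$.

The minimizer $v$ for $\pi$ is positive, so $\int v\,d\pi_r\ge1/r_+$. The objective is homogeneous of degree two in $v$, and $\pi_r\le\pi/r_-$. Rescaling $v$ thus gives $J(\pi_r)\le(r_+^2/r_-)J(\pi)$. Exchanging the two measures gives $J(\pi)\le(r_+/r_-^2)J(\pi_r)$. Both factors are at most $e^{2\varepsilon}$.

*Step 3: Rejection.* The density of rejection under $D$ is $f=\eta p+(1-\eta)J(\pi)$. Under $D^+$ it is
$$f^+=\eta F(rT)+(1-\eta)\{J(\pi_r)+J'\},\qquad J'=\mathbb E_b\big[F(rT_s)-\mathbb E_\rho F(\rho T_s)\big],$$
with $\rho$ as in (5). Concavity gives $J'\ge0$, so $f^+\ge e^{-2\varepsilon}f$.

Jensen's inequality and (5) give $\mathbb E_\rho F(\rho T_s)\ge F(rT_s)/(1+\kappa)$. Hence $J'\le\kappa F(rT)\le\kappa e^\varepsilon p$. Since $(1-\eta)\kappa=\eta(e^\varepsilon-1)$,
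$$f^+\le e^\varepsilon p\,\{\eta+(1-\eta)\kappa\}+(1-\eta)e^{2\varepsilon}J(\pi)=e^{2\varepsilon}f.$$
Adding the two parts and integrating in $\theta$ proves the theorem. ∎

**Proof of Theorem 5.** By (7), the acceptance probability given $\theta$ is $(1-\eta)\mathbb E_b[1/\langle W_s^{-1}\rangle]$. Independence across records and (5) give $\mathbb E_bW_s^{-1}\le\exp(\kappa\sum_i\Delta_i^2)$. Jensen's inequality over $(s,\theta)$ yields the first bound, and $|\Delta_i|\le1$ yields the next.

In the convex case, (1) and all its exponential tilts are $n\varepsilon\lambda$-strongly log-concave. Their covariance matrices are therefore at most $I/(n\varepsilon\lambda)$ (Brascamp and Lieb, 1976). These matrices are the Hessians of the log moment generating function, so $\theta-\theta'$ satisfies the hypothesis of (4) with $v=2/(n\varepsilon\lambda)$. Now use $\sum_i\Delta_i^2\le nG^2\|\theta-\theta'\|^2$ and take $t=2\kappa nG^2$. ∎

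**Proof of Proposition 7.** Regularity and compactness give $Pa_\theta\ge c\|\theta-\theta_P\|^2$ for some $c>0$. Since the loss is Lipschitz, $B_P<\infty$.

For the lower bound, take $\gamma=e^{-\varepsilon}/(1+\varepsilon B_P)$. Then $\kappa\le\gamma\varepsilon^2/(e^{-\varepsilon}-\gamma)=\varepsilon/B_P$. Put $\psi=(e^{a_\theta}-\gamma)/(1-\gamma)$. Jensen's inequality and (5) give
$$(1-\gamma)\log\psi\ge a_\theta-\kappa a_\theta^2/\varepsilon^2,$$
so $P\log\psi\ge0$. The weighted AM–GM inequality and the variational inequality for KL then give
$$\log Qe^{a_\theta}=\log\{\gamma+(1-\gamma)Q\psi\}\ge(1-\gamma)\log Q\psi\ge(1-\gamma)\{P\log\psi-\mathrm{KL}(P\|Q)\}.$$
Thus $\gamma^*\ge\gamma$.

For the upper bound, fix $u\neq0$ and put $y=u^\top\nabla\ell(\theta_P,\cdot)$, $w=Py^2$ and $h=u^\top H_Pu$. Note that $Py=0$. If $w>0$, take $\theta=\theta_P+tu$ and $dQ=\{1-t(h+\varepsilon w)y/w\}\,dP$. As $t\to0$,
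$$-\log Qe^{a_\theta}=\frac{t^2\varepsilon(h+\varepsilon w)}2+O(t^3),\qquad\mathrm{KL}(P\|Q)=\frac{t^2(h+\varepsilon w)^2}{2w}+O(t^3).$$
Hence $1-\gamma^*\ge\varepsilon w/(h+\varepsilon w)$. This also holds when $w=0$, by taking $\theta=\theta_P$. Maximize over $u$. ∎

The achievability proof needs a dual form of (3).

**Lemma 10.** Let $0<\gamma<\gamma^*(P)$ and $\theta\ne\theta_P$. Put $a=a_\theta$ and $m=\inf_ze^{a(z)}$. Then some $c\in(0,m)$ satisfies
$$\Lambda(c):=(1-\gamma)P\log\frac{e^a-c}{1-\gamma}+\gamma\log\frac c\gamma>0.$$

**Proof.** For $Q$ with $\mathrm{KL}=\mathrm{KL}(P\|Q)<\infty$, let $\Psi(Q)=(1-\gamma)\mathrm{KL}+\log Qe^a$. By (3), $\Psi\ge(\gamma^*-\gamma)\mathrm{KL}$. By the inequalities of Jensen and Pinsker, $\Psi\ge Qa\ge Pa-\varepsilon\sqrt{2\,\mathrm{KL}}$. Since $Pa>0$, these two bounds give $\inf_Q\Psi>0$.

Let $f_c=c(1-\gamma)/\{\gamma(e^a-c)\}$ and $M(c)=Pf_c$. The function $M$ is continuous and increasing on $(0,m)$, with $M(0+)=0$. Whenever $M(c)\le1$, choose a record $z$ and set $Q=f_cP+\{1-M(c)\}\delta_z$. Then
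$$\mathrm{KL}\le-P\log f_c,\qquad Qe^a=c/\gamma+\{1-M(c)\}(e^{a(z)}-c).$$
It follows that
$$\Psi(Q)\le\Lambda(c)+\log\big[1+(\gamma/c)\{1-M(c)\}(e^{a(z)}-c)\big].$$
If $M(c)=1$ for some $c$, the last term vanishes. Otherwise it tends to zero as $c\uparrow m$ and $e^{a(z)}\to m$. In both cases $\sup_c\Lambda\ge\inf_Q\Psi>0$. ∎

**Proof of Theorem 6, part 1.** Densities are now taken with respect to Lebesgue measure, so $p=\pi(\theta)F(T)$. Write $\mathcal N(\cdot\,;\Sigma)$ for the centered Gaussian density. We construct a Gaussian approximation with the subsampling variance removed. We then cap it by an envelope that controls atypical subsets of every dataset.

*Step 1: The envelope.* For $k\ge2$, let $\beta=1+1/k$ and
$$m(\theta,\theta')=\inf_z\exp[\beta\varepsilon\{\ell(\theta',z)-\ell(\theta,z)\}].$$
This function is Lipschitz and does not depend on the data. Put $c_0=\min(\gamma,m)$ and $c_l=lm/k$ for $1\le l<k$. Define
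$$U_l=\Big(\frac{c_l}\gamma\Big)^{|s|}\prod_{i\notin s}\frac{r_i^\beta-c_l}{1-\gamma},\qquad\bar U=\Big(\frac1k\sum_{l=0}^{k-1}U_l\Big)^{1/\beta},\qquad h_k=\pi(\theta)F(\bar U).$$
Each $U_l$ is nonnegative with $\mathbb E_bU_l=T^\beta$, and $\bar U>0$. Since $h_k/p=1/\langle T/\bar U\rangle\le\langle\bar U/T\rangle$, Jensen's inequality gives
$$\mathbb E_b(h_k/p)^{1+1/k}\le1\qquad\text{for all }\theta,D.\tag{8}$$

*Step 2: The Gaussian approximation.* Let $f_i=\varepsilon\ell(\cdot,Z_i)$, $w_i=\mathbf 1\{i\notin s\}/(1-\gamma)$ and $\hat L=n^{-1}\sum_iw_if_i$. Define
$$\hat\xi=\sqrt n\,\nabla\hat L(\theta),\qquad\hat H=\nabla^2\hat L(\theta),\qquad\hat V=\frac\gamma{(1-\gamma)n}\sum_iw_i\nabla f_i(\theta)\nabla f_i(\theta)^\top.$$
For $J\ge2$, let $E_J$ be the event that $\|\hat\xi\|\le J$, that $\hat H-\hat V\succeq I/J$, and that
$$\hat L(\theta')-\hat L(\theta)\ge\|\theta'-\theta\|^2/J-n^{-1/4}\qquad\text{for all }\theta'\in\Theta.$$
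On $E_J$, put
$$\varphi=n^{d/2}\det(\hat H)\,\mathcal N(\hat\xi;\hat H-\hat V),\qquad\psi_J=\min\Big\{\varphi,\ J\max_{2\le k\le J}h_k\Big\}.$$
Set $\psi_J=0$ off $E_J$. The function $\psi_J$ does not involve $D_s$.

*Step 3: A bound over all datasets.* We claim that, for each fixed $J$,
$$A_{n,J}:=\max\Big\{1,\ \sup_{\theta,D}\mathbb E_b\psi_J/p\Big\}\longrightarrow1.\tag{9}$$
It suffices to show that every deterministic sequence $(\theta_n,D_n)$, indexed by any infinite set of $n$, has a subsequence on which $\limsup\mathbb E_b\psi_J/p\le1$.

By (8), $\psi_J/p$ is bounded in $L^{1+1/J}(b)$. If $b(E_J)\to0$, Hölder's inequality gives $\mathbb E_b\psi_J/p\to0$. We may therefore assume that $b(E_J)$ is bounded below.

Let $L_n,\xi_n,H_n,V_n$ be the quantities of Step 2 with all $w_i=1$. By compactness and the Arzelà–Ascoli theorem, we may assume that $\theta_n\to\theta_\infty$, $H_n\to H$, $V_n\to V$, and $L_n\to L$ uniformly.

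Under $b$, the $w_i$ are independent and bounded, with mean one and variance $\gamma/(1-\gamma)$. Hence $\hat H\to H$, $\hat V\to V$ and $\hat L(\theta')-\hat L(\theta_n)\to L(\theta')-L(\theta_\infty)$ in probability. Lindeberg's theorem gives $\hat\xi-\xi_n\Rightarrow N(0,V)$. Because $b(E_J)$ is bounded below, it follows that $\xi_n$ is bounded and that
$$H-V\succeq I/J,\qquad L(\theta')-L(\theta_\infty)\ge\|\theta'-\theta_\infty\|^2/J.$$
Pass to a subsequence with $\xi_n\to\xi$, and consider
$$\frac{n^{d/2}}p=n^{d/2}\int_\Theta\frac{\pi(\theta')}{\pi(\theta_n)}\,e^{-n\{L_n(\theta')-L_n(\theta_n)\}}d\theta'.$$
Outside a ball of fixed radius about $\theta_n$, the integrand is exponentially small. Inside a small enough ball, substitute $\theta'=\theta_n+u/\sqrt n$. For large $n$, Taylor's theorem bounds $n\{L_n(\theta')-L_n(\theta_n)\}$ below by $\xi_n^\top u+\|u\|^2/(4J)$. The reverse Fatou lemma gives
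$$\limsup\frac{n^{d/2}}p\le\int_{\mathbb R^d}e^{-\xi^\top u-u^\top Hu/2}du=\frac1{\det(H)\,\mathcal N(\xi;H)}.$$
This upper bound also holds when $\theta_\infty$ lies on the boundary.

On $E_J$, the variable $n^{-d/2}\varphi$ is bounded. With $\zeta\sim N(0,V)$, weak convergence therefore gives
$$\limsup n^{-d/2}\,\mathbb E_b\psi_J\le\det(H)\,\mathbb E\,\mathcal N(\xi+\zeta;H-V)=\det(H)\,\mathcal N(\xi;H).$$
Multiplying the two bounds proves (9).

Choose $J_n\to\infty$ slowly enough that $A_{n,J_n}\to1$. By Lemma 2, the functions $g_s=b(s)\psi_{J_n}/A_{n,J_n}$ define a retroactive split for every $n$. This rule does not depend on $P$.

*Step 4: The envelope is inactive under $P$.* Let $P$ be regular with $\gamma<\gamma^*(P)$. Draw $D\sim P^{\otimes n}$ and $s\sim b$ independently. Fix $u\in\mathbb R^d$, and evaluate everything at $\theta=\theta_P+u/\sqrt n$. In probability,
$$\hat H\to H:=\varepsilon H_P,\qquad\hat V\to V:=\frac{\gamma\varepsilon^2}{1-\gamma}\,P\big[\nabla\ell(\theta_P,\cdot)\nabla\ell(\theta_P,\cdot)^\top\big].$$
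Also $\hat\xi\Rightarrow\zeta_0+Hu$, where $\zeta_0$ is a centered Gaussian vector whose law does not depend on $u$.

Proposition 7 gives $\gamma<1/(1+\varepsilon v_P)$, which is equivalent to $H\succ V$. Hoeffding's inequality on a net gives $\sup_\Theta|\hat L-\varepsilon P\ell|=O_P(\sqrt{\log n/n})$. Together with the quadratic growth of $P\ell$, these facts show that $\Pr(E_{J_n})\to1$.

We next show that, for some fixed $k$,
$$\int\bar U^{-1}d\pi=O_P(n^{-d/2}).\tag{10}$$
We use the bound $\bar U\ge(\max_lU_l/k)^{1/\beta}$ and treat near and distant $\theta'$ separately.

Suppose $\|\theta'-\theta\|\le\varrho$ with $\varrho$ small. Then $m\ge(1+\gamma)/2$, so $c_0=\gamma$. As a function of $\theta'$, $\log U_0$ vanishes at $\theta$, where it has gradient $\beta\sqrt n\,\hat\xi$ and Hessian $n(\beta\hat H-\beta^2\hat V)$. Its third derivatives on this ball are $O(n)$, uniformly in $k$. Hence there are $\varrho,c>0$ and $k_0$ such that, for each $k\ge k_0$ and with probability tending to one,
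$$\log U_0\ge cn\|\theta'-\theta\|^2-2\sqrt n\,\|\hat\xi\|\,\|\theta'-\theta\|\qquad\text{whenever }\|\theta'-\theta\|\le\varrho.$$
This ball contributes $O_P(n^{-d/2})$ to (10).

Now consider the compact set $\Theta'=\{\theta'\in\Theta:\|\theta'-\theta_P\|\ge\varrho/2\}$. For $t\in(0,1)$, let $\Lambda(\theta',t,\beta)$ be the function in Lemma 10 with $a=\beta a_{\theta'}$ and $c=t\inf_ze^{\beta a_{\theta'}(z)}$. It is jointly continuous. By Lemma 10, each $\theta'\in\Theta'$ has some $t$ with $\Lambda(\theta',t,1)>0$. Compactness then gives $k\ge k_0$ with
$$\min_{\theta'\in\Theta'}\ \max_{1\le l<k}\Lambda(\theta',l/k,1+1/k)>0.$$
For this $k$ and each $l\ge1$, the summands of $\log U_l$ are bounded and uniformly Lipschitz in $(\theta,\theta')$. Thus $n^{-1}\log U_l\to\Lambda(\theta',l/k,1+1/k)$ in probability, uniformly on $\Theta'$. The contribution of $\Theta'$ is therefore exponentially small. This proves (10).

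By (10), $n^{d/2}/h_k=O_P(1)$, while $n^{-d/2}\varphi=O_P(1)$. Since $J_n\to\infty$, we have $\psi_{J_n}=\varphi$ with probability tending to one.

*Step 5: Total mass.* Fix $0<t<\gamma$, and let $\mathcal S=\{s:||s|/n-\gamma|\le t\}$. Then $b(\mathcal S)\to1$, and
$$\Pr(S\in\mathcal S)=A_{n,J_n}^{-1}\int_\Theta\mathbb E\big[\mathbf 1\{s\in\mathcal S\}\,\psi_{J_n}\big]\,d\theta.$$
Substitute $\theta=\theta_P+u/\sqrt n$. Step 4 and Fatou's lemma give
$$\liminf\Pr(S\in\mathcal S)\ge\int_{\mathbb R^d}\det(H)\,\mathbb E\,\mathcal N(\zeta_0+Hu;H-V)\,du=1.\qquad∎$$

**Proof of Theorem 6, part 2.** We use a change of measure, as in the lower bound of Lai and Robbins (1985). Choose $\theta'$, $Q$ and $t>0$ such that $\mathrm{KL}=\mathrm{KL}(P\|Q)<\infty$ and
$$-\log Qe^{a_{\theta'}}=(1-\gamma)\mathrm{KL}+3t.$$
Let $O$ and $O'$ be neighborhoods of $\theta_P$ and $\theta'$ in $\Theta$ on which $\varepsilon\ell(\cdot,z)$ stays within $t/2$ of its value at the center, for all $z$. From (1),
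$$\Pr(\hat\theta\in O\mid D)\le\pi(O')^{-1}e^{nt}\prod_ie^{a_{\theta'}(Z_i)}.$$
Taking expectations under $Q$ gives
$$\Pr\nolimits_Q(\hat\theta\in O)\le\pi(O')^{-1}e^{-n(1-\gamma)\mathrm{KL}-2nt}.\tag{11}$$

Let $\Gamma_s(D)=\Pr(\hat\theta\in O,S=s\mid D)$. By Definition 1 under $Q$, the integral of $\Gamma_s$ over $D_{s^c}\sim Q$ equals $\Pr_Q(\hat\theta\in O,S=s)$ for $Q$-almost every $D_s$. Since $P\ll Q$, this also holds for $P$-almost every $D_s$. Put $\omega=\log(dP/dQ)$, so that $Q\ge e^{-\omega}P$. Integrating $D_s$ under $P$ and summing over $s$ gives
$$\Pr\nolimits_Q(\hat\theta\in O)\ge\mathbb E_P\Big[\mathbf 1\{\hat\theta\in O\}\exp\Big\{-\sum_{i\notin S}\omega(Z_i)\Big\}\Big].$$

Under $P$, the function $\omega$ is integrable with mean $\mathrm{KL}$. The law of large numbers applies to the whole sample. By Definition 1, it also applies to $D_S$ given $S$. Subtracting the two sums gives
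$$\sum_{i\notin S}\omega(Z_i)=(n-|S|)\,\mathrm{KL}+o_P(n).$$
Uniform convergence of the empirical loss gives $\Pr_P(\hat\theta\in O)\to1$. Therefore
$$\Pr\nolimits_Q(\hat\theta\in O)\ge\{\Pr\nolimits_P(|S|\ge\gamma n)-o(1)\}\,e^{-n(1-\gamma)\mathrm{KL}-nt}.$$
Comparing with (11) gives $\Pr_P(|S|\ge\gamma n)\to0$. ∎
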